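# The Price of Worst-Case Robustness for Instance-Robust Online Flows and Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lavastida, Moseley, Ravi and Xu gave an algorithm for online flow allocation that is nearly optimal on a predicted instance and degrades linearly with the distance from it. It is also $1/(d+1)$-competitive on every instance, where $d$ is the depth of the network. We determine how far this last guarantee can be raised. For $1/d\ll\rho\ll1/\ln d$, a worst-case ratio of $\rho$ costs a $(\frac12+o(1))\rho^2\ln(\rho d)$ fraction of the optimum on correctly predicted instances. The lower bound holds for fractional randomized algorithms that know the whole predicted instance. The algorithm that attains it remains instance robust, and improves by a factor of order $\rho$ on the known method of mixing two algorithms. We also show that the best possible worst-case ratio is $(1+o(1))/\ln d$, and that the same authors' $\eta^2$ bound for load balancing is optimal among all online algorithms.

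## 1 Introduction

An online algorithm that receives a prediction should be nearly optimal when the prediction is right. It should lose little when the input is slightly different, and it should keep some guarantee when the input is arbitrary. Lavastida, Moseley, Ravi and Xu [1] formalized the second requirement as *instance robustness* and met all three for two problems. This paper asks how much their guarantees can be improved.

**Online Flow Allocation:** A directed acyclic network with node capacities and one sink is known in advance. Sources, called impressions, arrive one at a time. Each irrevocably sends at most one unit of fractional flow to the sink, and the objective is the total flow. Depth $d=1$ gives online bipartite matching. For any $\epsilon>0$, the algorithm of [1] collects at least
$$\max\Big\{(1-\epsilon)\mathrm{OPT}-2\gamma,\ \frac{\mathrm{OPT}}{d+1}\Big\},\tag{1}$$
where $\gamma$ is the $\ell_1$ distance between the actual and predicted instances.

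The ratio $1/(d+1)$ is shown in [1] to be optimal for deterministic *integral* algorithms. Their algorithm is fractional, however, and fractional algorithms achieve $(1-o(1))/\ln d$ with no prediction at all [5]. We determine what it costs to move across this exponential gap.

**Restricted Assignment:** Jobs arrive online, and each must be divided among its own subset of $m$ machines. The objective is the makespan. If the volume of every job type is predicted to within a factor $\eta$, then [1] obtains a ratio of $(1+\epsilon)^2\eta^2$.

### 1.1 Overview of Results

Let $\epsilon^*(\rho,d)$ be the fraction of the optimum that an algorithm with worst-case ratio $\rho$ must give up on correctly predicted instances of depth $d$.

**Theorem 1 (Flow Allocation - Informal).**

(i) *(Perfect Consistency)* $\epsilon^*(\rho,d)>0$ for every $\rho>1/(d+1)$. Thus $1/(d+1)$ is exactly the best ratio for which (1) can hold for all $\epsilon$. (Theorem 4)

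(ii) *(Tradeoff)* If $1/d\ll\rho\ll1/\ln d$, then
$$\epsilon^*(\rho,d)=\big(\tfrac12+o(1)\big)\,\rho^2\ln(\rho d).$$
The same order of magnitude holds up to $\rho=r/\ln d$, for any fixed $r<1$. (Theorem 4, Corollary 6)

(iii) *(Best Possible Ratio)* No algorithm has a worst-case ratio above $(1+o(1))/\ln d$. A ratio of $(1-o(1))/\ln d$ is attainable with loss $o(1)$. (Theorem 3, Corollary 6)

(iv) *(Instance Robustness)* The algorithms in (ii) and (iii) also satisfy the first bound in (1), with $(1+o(1))\gamma$ in place of $2\gamma$. (Corollary 6)

For example, at $\rho=1/\sqrt d$ the known method loses about $(\ln d)/\sqrt d$, while the optimal loss is $(1+o(1))(\ln d)/(4d)$. We leave open the leading constant of $\epsilon^*$ when $\rho=\Theta(1/\ln d)$.

**Theorem 2 (Restricted Assignment - Informal).** Every online algorithm has ratio $\Omega(\min\{\eta^2,\log m\})$ on instances within a factor $\eta$ of the prediction. When $\eta^2\ll\log m$, the ratio is at least $(1-o(1))\eta^2$. (Theorem 7)

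### 1.2 Related Work

**Algorithms with Predictions:** Tradeoffs between consistency and robustness have been studied extensively at depth one. See Mahdian, Nazerzadeh and Saberi [7], Choo, Jin and Shin [8], and Lindermayr, Megow and Paul [9]. Choo et al. [10] showed that perfect consistency limits bipartite matching to robustness $1/2$. Part (i) of Theorem 1 combines their example with the attack in the integral lower bound of [1].

Online packing with predictions, which includes our problem, is treated by Thang and Dürr [11] and by Grigorescu, Lin and Song [12]. The method of [12] mixes the advice with a prediction-free algorithm. Here it gives a loss of $O(\rho\log d)$, the best earlier bound we know of.

**Online Routing and Packing:** Exponential prices and their primal-dual analysis are due to Awerbuch, Azar and Plotkin [3] and Buchbinder and Naor [4]. We use both. Tröbst and Udwani [5] showed that the optimal ratio for fractional online matching in hypergraphs of rank $k$ is $(1+o(1))/\ln k$. Their algorithm applies to flow allocation. Their lower bound does not carry over directly, since two paths to a common sink can exchange suffixes wherever they meet. Indeed, if earlier flow could be rerouted inside the network, the constraints would form a polymatroid, and Hathcock et al. [6] would give ratio $1-1/e$ at every depth.

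**Other Related Work:** Our algorithm uses the proportional weights of Agrawal, Zadimoghaddam and Mirrokni [2] to choose where impressions enter the network. Our load balancing bound hides the classical instance of Azar, Naor and Rom [13] inside the prediction error.

## 2 Consistent, Instance-Robust and Worst-Case-Robust Algorithms

**Instances:** A network is a DAG $G=(V\cup\{t\},E)$ with capacities $C_v>0$ for $v\in V$, in which every node reaches $t$. Its *depth* is the largest number of nodes of $V$ on a path. This is the parameter used in the proofs of the $1/(d+1)$ bounds in [1]. The *type* of impression $i$ is its set $N_i\subseteq V$ of out-neighbors. An instance $I$ is a multiset of types, and $\mathrm{OPT}(I)$ is its maximum flow value. For a predicted instance $\hat I$, let $\gamma=\|I-\hat I\|_1$.

**Guarantees:** An algorithm is *$(1-\epsilon)$-consistent* if its expected value is at least $(1-\epsilon)\mathrm{OPT}(\hat I)$ on every ordering of $\hat I$. It is *$\rho$-robust* if its expected value is at least $\rho\,\mathrm{OPT}(I)$ on every ordering of every $I$.

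Formally, $\epsilon^*(\rho,d)$ is the infimum of all $\epsilon$ such that every network of depth at most $d$ and every $\hat I$ admit an online algorithm with both properties. The algorithm may depend arbitrarily on $G$ and $\hat I$. Asymptotic statements refer to $d\to\infty$ with $\rho=\rho(d)$. We write $H_k=1+\frac12+\dots+\frac1k$.

### 2.1 The Results in Context

Our lower bounds give the algorithm all of $\hat I$, so they apply to node weights and to any other prediction derived from $\hat I$. Our algorithm needs only a summary of $\hat I$, consisting of polynomially many numbers in the size of $G$, regardless of the number of types. We do not analyze its running time or the sample complexity of that summary.

| | Worst-case ratio | Loss on $\hat I$ | Matching lower bound |
|---|---|---|---|
| Lavastida et al. [1] | $1/(d+1)$ | any $\epsilon>0$ | deterministic integral algorithms |
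| Mixing [12] with [5] | $\rho$ | $O(\rho\log d)$ | none |
| This paper | $\rho$ | $(\frac12+o(1))\rho^2\ln(\rho d)$ | all algorithms |

*Table 1: Flow allocation. The last two rows assume $1/d\ll\rho\ll1/\ln d$.*

**Paper Organization:** Sections 3 and 4 state the lower bounds for flows, Section 5 the algorithm, and Section 6 the load balancing result. Appendices A to D contain the corresponding proofs.

## 3 Flows: Hardness of Committing to Paths

**Theorem 3.** For every $d\ge2$ there is a unit-capacity network of depth $d$ on which no online algorithm has a competitive ratio above $1/(H_d-1)$. This holds even if every impression has one neighbor and the optimum routes all impressions.

With an empty prediction, these instances have $\gamma=\mathrm{OPT}$. Hence the coefficient of $\gamma$ in (1) cannot be less than $1-\epsilon-o(1)$, and Theorem 1(iv) is also asymptotically optimal.

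**Technical Overview:** The adversary visits the layers in order and places impressions on a random $1/d$ fraction of each. Flow that enters in layer $i$ meets the attacked part of a later layer $j$ with probability exactly $1/(j-i+1)$, *whichever path it takes*. A typical unit of flow therefore uses up about $\ln d$ units of attacked capacity. The difficulty is to arrange this while leaving disjoint paths for all impressions in hindsight. We do so by labeling nodes with tuples of sets that shift and shrink along arcs.

## 4 Flows: Lower Bounds on the Price of Robustness

**Theorem 4.** Let $0<\rho\le1$.

(a) For every $d\ge1$, $\ \epsilon^*(\rho,d)\ge\frac1d\big(\rho-\frac1{d+1}\big)$.

(b) For all integers $h\ge1/\rho$ and $k\ge2$ with $hk\le d$,
$$\epsilon^*(\rho,d)\ \ge\ \frac{(\rho-1/h)^2\,(H_k-1)}{2(1+\rho)}.$$
In particular, if $\rho\to0$ and $\rho d\to\infty$, then $\epsilon^*(\rho,d)\ge(\frac12-o(1))\rho^2\ln(\rho d)$.

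**Technical Overview:** Let $F=\mathrm{OPT}(\hat I)$. The first $\rho F$ or so predicted impressions come in batches. Each batch must cross a long chain of copies of the network from Theorem 3, because the side exits of the chain are needed for later impressions.

After $xF$ impressions, the adversary may instead attack the chain just used, which is worth about $F$ to the optimum. To survive, the algorithm must have left about a $(\rho-x)\ln(\rho d)$ fraction of that chain empty. Integrating over $0\le x\le\rho$ gives the bound.

## 5 Flows: An Optimal Algorithm

**Theorem 5.** Let $s,\sigma,\mu,\xi\in(0,1)$, and put $\theta=1-s$, $L=\ln(1/\sigma)$ and $B=L/s^2$. For every network of depth at most $d$ and every $\hat I$, there is a deterministic online algorithm whose value on every ordering of every $I$ is at least
$$\max\big\{(1-\epsilon)\mathrm{OPT}(I)-(1+\mu/\theta)\gamma,\ \ \rho_0\,\mathrm{OPT}(I)\big\},$$
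where
$$\frac1{\rho_0}=B+\frac{\sigma d}{\theta}+\frac1\mu+\frac2{\theta^2},\qquad \epsilon=\frac{L}{2B^2\theta^3}+\xi\Big(1+\frac\mu\theta\Big).$$

**Corollary 6.** The guarantee $\max\{(1-\epsilon)\mathrm{OPT}-(1+o(1))\gamma,\ \rho\,\mathrm{OPT}\}$ is attainable in each of the following cases.

(a) $\rho d\to\infty$, $\ \rho\ln d\le r$ for a fixed $r<1$, and $\ \epsilon=\dfrac{(1+o(1))\,\rho^2\ln(\rho d)}{2\,(1-\sqrt{\rho\ln d}\,)^3}$.

(b) $\rho=(1-o(1))/\ln d$ for a suitable $o(1)$ term, and $\epsilon=O((\ln d)^{-1/4})$.

**Technical Overview:** The algorithm follows a maximum flow for $\hat I$, called the plan, but leaves a $\delta$ fraction of it unused as a reserve. Three ideas keep the loss small.

First, every unit of flow can afford to put a price of almost $1/(\rho d)$ on each node it visits. Exponential growth from that price to $1$ needs a reserve of only $\delta\approx\rho\ln(\rho d)$.

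Second, only nodes that the plan nearly fills need this reserve. For a suitable plan, a cut of capacity about $F$ separates them from the sink. After routing $\beta\rho F$ units, the algorithm can pay for a $\beta$ fraction of this cut in the dual, and the reserve can shrink by the factor $1-\beta$. The total loss is the area of a triangle with base $\rho F$ and height $\rho\ln(\rho d)$.

Third, unplanned flow takes over the first plan path it meets. It therefore displaces one path rather than up to $d$ paths, which preserves instance robustness.

## 6 Results on Load Balancing

Let $J_U$ be the total size of the jobs in $J$ whose set of allowed machines is $U$. As in [1], makespans are fractional. We say that $J$ is within a factor $\eta$ of $\hat J$ if $\hat J_U/\eta\le J_U\le\eta\hat J_U$ for all $U$.

**Theorem 7.** Let $m=2^k$ and $\eta>1$. There is a predicted instance $\hat J$ on $m$ machines such that every online algorithm, even a randomized one that knows $\hat J$ and $\eta$, has ratio at least
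$$\Big(\frac1{\eta^2}+\frac2{k+1}\Big)^{-1}$$
on some instance within a factor $\eta$ of $\hat J$.

In contrast, an error of a factor $\eta$ in predicted machine *weights* can be corrected online at a cost of $O(\log\eta)$ [14]. For this problem, instance robustness is therefore exponentially more expensive than parameter robustness.

## A Hardness of Committing to Paths in Layered DAGs

**The Block:** Fix $k\ge2$ and let $K=k!$. A *label* is a tuple $X=(X_1,\dots,X_{k-1})$ of subsets of $[K]$ with $|X_a|=K/(a+1)$. Let $W$ be the number of labels. The *block* has layers $1,\dots,k$, each containing one unit-capacity node per label. There is an arc from $X$ in layer $j$ to $Y$ in layer $j+1$ exactly when
$$Y_{a+1}\subseteq X_a\qquad\text{for all }1\le a\le k-2 .$$
Consecutive layers form a regular bipartite graph, so $W$ disjoint paths cross the block.

**The Attack:** Draw independent uniform points $z_{3-k},\dots,z_k\in[K]$. Coordinate $a$ of a node $X$ in layer $j$ is *hit* if $z_{j-a+1}\in X_a$. Let $V_j^a$ be the set of nodes of layer $j$ whose largest hit coordinate is $a$, and let $V_j^0$ be the set of those with no hit. For every outcome and every $0\le a\le k-1$,
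$$|V_j^a|=W\cdot\frac1{a+1}\prod_{b=a+1}^{k-1}\frac b{b+1}=\frac Wk .$$
In round $j=1,\dots,k$, the attack presents one impression of type $\{v\}$ for each $v\in V_j^0$, in a fixed order. There are $W$ impressions in all. The first $j$ rounds depend only on the points $z_\tau$ with $\tau\le j$.

**Lemma 8.** For every outcome, the $W$ impressions of the attack have node-disjoint paths to the last layer.

**Proof.** We show that there is a perfect matching from $V_j^a$ to $V_{j+1}^{a+1}$ whenever $j<k$ and $0\le a\le k-2$.

Let $X$ be uniform in $V_j^a$. Its coordinates are independent. Coordinate $X_b$ is unrestricted for $b<a$, contains $z_{j-b+1}$ for $b=a$, and avoids $z_{j-b+1}$ for $b>a$. Membership of $Y$ in $V_{j+1}^{a+1}$ places the same restriction, with the same point, on $Y_{b+1}$.

For $1\le b\le k-2$, independently choose $Y_{b+1}$ uniformly among the subsets of $X_b$ of size $K/(b+2)$ that obey this restriction. Choose $Y_1$ independently and uniformly, subject to $z_{j+1}\in Y_1$ if $a=0$. By symmetry, each coordinate of $Y$ is uniform over its allowed sets. So $Y$ is uniform in $V_{j+1}^{a+1}$, and $(X,Y)$ is always an arc. The law of $(X,Y)$, multiplied by $W/k$, is a fractional perfect matching. Hence an integral one exists.

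Route the impressions of round $i$ along these matchings through $V_i^0,V_{i+1}^1,\dots,V_k^{k-i}$. In each layer, different rounds use different sets. ∎

**Lemma 9.** Suppose a block lies in a network, and every arc leaving the block starts in its last layer. Suppose each layer has total residual capacity at most $\Delta W$ when an attack with fresh random points begins. Then any online algorithm routes at most $\Delta W/(H_k-1)$ units of the attack in expectation.

**Proof.** Condition on the past and on the algorithm's random bits. Let $\phi_i$ be the expected flow routed in round $i$.

Fix the points $z_\tau$ with $\tau\le i$. This fixes the routing of round $i$. Let $Y$ be a node of layer $j=i+n$ that is reachable from some $X\in V_i^0$. For $a>n$ we have $Y_a\subseteq X_{a-n}$, and $X_{a-n}$ avoids $z_{i-(a-n)+1}=z_{j-a+1}$. So none of these coordinates is hit. The coordinates $a\le n$ are tested against the fresh points $z_{i+1},\dots,z_j$. Therefore
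$$\Pr[Y\in V_j^0]=\prod_{a=1}^n\frac a{a+1}=\frac1{j-i+1}.$$

All flow of round $i$ crosses layer $j$, so its expected amount through $V_j^0$ is $\phi_i/(j-i+1)$. Unconditionally, each node of layer $j$ lies in $V_j^0$ with probability $1/k$. Thus the expected initial residual capacity of $V_j^0$ is at most $\Delta W/k$, and
$$\sum_{i=1}^j\frac{\phi_i}{j-i+1}\le\frac{\Delta W}k\qquad(1\le j\le k).\tag{2}$$

Define $g_0,g_1,\dots$ by
$$\sum_{n\ge0}g_nx^n=\int_0^1(1-x)^{-\tau}d\tau=\frac{x}{(1-x)\ln\frac1{1-x}} .$$
The integral shows that $g_n\ge0$. Multiplying this series by $\sum_n\frac{x^n}{n+1}=\frac1x\ln\frac1{1-x}$ gives $\frac1{1-x}$. Hence $\sum_{j=i}^k g_{k-j}/(j-i+1)=1$ for each $i$. Multiplying (2) by $g_{k-j}$ and summing over $j$ gives
$$\sum_{i=1}^k\phi_i\le\frac{\Delta W}k\sum_{n=0}^{k-1}g_n .$$
The last sum is the coefficient of $x^{k-1}$ in $\int_0^1(1-x)^{-1-\tau}d\tau$. So
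$$\frac1k\sum_{n=0}^{k-1}g_n=\int_0^1\prod_{n=2}^k\Big(1-\frac{1-\tau}n\Big)d\tau\le\int_0^1e^{-(1-\tau)(H_k-1)}d\tau\le\frac1{H_k-1}.\qquad∎$$

**Proof of Theorem 3.** Take one block with $k=d$ and join its last layer to $t$. By Lemma 8, the attack always has optimum $W$. By Lemma 9 with $\Delta=1$, the algorithm's expected value is at most $W/(H_d-1)$ for some outcome of the attack. ∎

## B Lower Bounds on the Price of Robustness

In both proofs we consider an algorithm that is $(1-\epsilon)$-consistent and $\rho$-robust.

**Proof of Theorem 4(a).** Take a path $v_1\to\dots\to v_d\to t$ of unit-capacity nodes. Add a node $q$ of capacity $d$, with arcs $q\to t$ and $v_j\to q$ for $j<d$. The depth is $d$. The prediction has one impression of type $\{v_1,q\}$ and $d$ of type $\{q\}$, so its optimum is $d+1$.

Present the impression $\{v_1,q\}$ first, and let $y$ be its expected flow through $v_d$. If the prediction is completed, all other flow passes through $q$. Consistency gives $y+d\ge(1-\epsilon)(d+1)$, that is, $1-y\le\epsilon(d+1)$.

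Now continue instead with $\{v_1\},\dots,\{v_d\}$. The optimum is again $d+1$, while the algorithm gets at most $1+d(1-y)$. Hence $\rho\le\frac1{d+1}+d\epsilon$. ∎

**Proof of Theorem 4(b).** Let $M=\lfloor\rho h\rfloor$. The network has a node $q$ of capacity $hW$ with an arc to $t$, and $M$ disjoint *chains* of $h$ blocks each. In each chain, the last layer of the final block is joined to $t$. The last layer of every other block is joined to $q$ and to all nodes in the first layer of the next block. The depth is $hk$.

For each chain, the prediction contains a *batch* of $W$ impressions whose type is the first layer of that chain. It also contains $hW$ impressions of type $\{q\}$. Its optimum is $(M+h)W$.

Present the batches in the order $1,\dots,M$. Let $(1-\Delta_m)W$ be the flow that batch $m$ sends through the whole of chain $m$, and let $\delta_m=\mathbb E[\Delta_m]$. If the prediction is completed, all other flow passes through $q$. Consistency therefore gives
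$$\sum_{m=1}^M\delta_m\le\epsilon(M+h)\le\epsilon h(1+\rho).\tag{3}$$

Now stop after batch $m$ instead, and run independent attacks on the $h$ blocks of chain $m$. By Lemma 8 the optimum is at least $hW$, since each attack can leave its block through $q$ or directly to $t$. Every layer of the chain has residual capacity at most $\Delta_mW$. We average the robustness guarantee over the attacks and apply Lemma 9 to each block. This gives
$$\rho hW\le mW+\frac{h\,\delta_mW}{H_k-1},\qquad\text{so}\qquad\delta_m\ge\frac{H_k-1}h\,(\rho h-m).$$
Since $\sum_{m=1}^M(\rho h-m)\ge\int_1^{\rho h}(\rho h-u)\,du=(\rho h-1)^2/2$, the bound follows from (3).

For the asymptotic statement, let $\Lambda=\ln(\rho d)$, $h=\lceil\Lambda/\rho\rceil$ and $k=\lfloor d/h\rfloor$. Then $1/h=o(\rho)$ and $k=(1+o(1))\rho d/\Lambda$, so $H_k-1=(1+o(1))\Lambda$. ∎

**Smaller Networks:** The blocks above are very large. At the cost of a constant factor, they can be replaced by blocks with $k=W=2^n$. The whole network then has at most $d^2+1$ nodes.

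The block of order $0$ is one node, attacked by one impression. The block of order $n+1$ has two stages in series, each made of two parallel blocks of order $n$. All arcs are present from the last layer of the first stage to the first layer of the second. The attack recursively attacks a random sub-block of the first stage, and then a random sub-block of the second. By induction, $W$ disjoint paths cross the block. Lemma 8 also holds by induction, because the first half of the attack can cross the untouched sub-block of the second stage.

For Lemma 9, index the layers by $n$-bit strings $b$ in lexicographic order, and let $\nu(b)$ be the number of zeros in $b$. Flow entering layer $b$ crosses $\nu(b)$ second stages that are yet to be attacked. In each it meets $1/2$ of an attacked node in expectation. Hence $\sum_b\phi_b\,\nu(b)/2\le\Delta W$, and also $\phi_b\le\Delta$. By Hoeffding's inequality, at most $e^{-n/8}W$ strings have $\nu(b)<n/4$. So $\sum_b\phi_b\le(8/n+e^{-n/8})\Delta W=O(\Delta W/\log k)$.

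## C An Optimal Algorithm for General DAGs

Fix the parameters of Theorem 5 and let $F=\mathrm{OPT}(\hat I)$. Write $\gamma=\gamma^++\gamma^-$, where $\gamma^+$ counts the impressions of $I$ in excess of $\hat I$ and $\gamma^-$ counts the missing ones.

### C.1 Choosing the Plan

For a flow $f$, let $f_v$ be the amount passing through $v$. Call $v$ *heavy* if $f_v>\theta C_v$ and *light* otherwise.

**Lemma 10.** There are a maximum flow $f$ for $\hat I$ and sets $S,T\subseteq\{v:f_v\ge\theta C_v\}$ with the following properties.

(a) A path whose arcs all carry flow has at most one node in $S$ and at most one in $T$.

(b) Every path from a heavy node to $t$ meets $T$.

(c) If an impression of $\hat I$ sends less than one unit in $f$, then every path from it to a heavy node meets $S$.

Endpoints count as nodes of a path.

**Proof.** Among the maximum flows, choose $f$ to minimize $\Psi=\sum_v\max\{f_v-\theta C_v,0\}$. Split each $v\in V$ into a *node arc* $v^-\to v^+$. On the split nodes, the impressions and $t$, form a digraph $D$ with the following arcs:

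- all original arcs, including those leaving impressions;
- the node arcs with $f_v<\theta C_v$;
- the reverse of every original arc and node arc that carries flow.

Call an impression unsaturated if it sends less than one unit. Let $A$ be the set of vertices reachable in $D$ from unsaturated impressions, and let $Z$ be the set of vertices that reach $t$ in $D$. Put
$$S=\{v:v^-\in A,\ v^+\notin A\},\qquad T=\{v:v^-\notin Z,\ v^+\in Z\}.$$
The node arcs of these nodes are not in $D$, so they have $f_v\ge\theta C_v$. An arc that carries flow cannot enter $A$ or leave $Z$, because its reverse is in $D$. This proves (a).

Let $v$ be heavy. If $v^-\in Z$, then $D$ has a closed walk that goes from $v^-$ to $t$, backwards along the flow to $v^+$, and then to $v^-$. If $v^+\in A$, then $D$ has a walk from an unsaturated impression to $v^+$, then to $v^-$, and backwards along the flow to an impression.

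In either case, pushing a small amount along the walk gives another maximum flow. It decreases $f_v$ and increases only loads that are below $\theta C_u$. So it decreases $\Psi$, a contradiction. Hence $v^-\notin Z$ and $v^+\notin A$.

A path from $v^-$ to $t$ must therefore enter $Z$, and it can do so only on the node arc of a node of $T$. Likewise, a path from an unsaturated impression to $v^+$ must leave $A$ on the node arc of a node of $S$. This proves (b) and (c). ∎

Decompose the part of $f$ inside $G$ into at most $|V|+|E|$ paths $P$ ending at $t$, with weights $w_P$ summing to $F$. These paths form the *plan*. By (a), the total capacity of $T$ satisfies $C(T)\le F/\theta$.

Call a type $N$ *shielded* if every path from a node of $N$ to a heavy node meets $S$, and *exposed* otherwise. For each of these two classes $c$, let the *quota* $e_v^c$ be the flow that $f$ sends into $v$ directly from impressions of class $c$. Let $F^c=\sum_ve_v^c$. We use the following result.

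**Theorem 11 ([2]; see also [1, Appendix D.1]).** Consider a bipartite instance with positive capacities $e_v$, and let $\xi>0$. There are positive weights $\alpha_v$ such that the shares $a_{iv}=\alpha_v/\sum_{u\in N_i}\alpha_u$, for $v\in N_i$, satisfy
$$\sum_v\min\Big\{e_v,\sum_ia_{iv}\Big\}\ge(1-\xi)\,\mathrm{OPT},$$
where $\mathrm{OPT}$ is the value of a maximum fractional matching.

(Non-integer capacities reduce to integer ones by rounding down to nearby rationals, scaling, and duplicating impressions.)

Apply this theorem to each class of $\hat I$, with the quotas as capacities. The optimum for class $c$ is $F^c$. Nodes with zero quota get weight zero, and an impression whose neighbors all have weight zero gets zero shares.

When an impression $i$ of class $c$ arrives, it *claims* at each neighbor $v$ the amount
$$p_{iv}=\min\{a_{iv},\ \text{the unclaimed part of }e_v^c\}.$$
Its *overflow* is $o_i=1-\sum_vp_{iv}$.

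**Lemma 12.** On any ordering of $I$,
$$\sum_{i,v}p_{iv}\ge(1-\xi)F-\gamma^-\qquad\text{and}\qquad\sum_{i\text{ exposed}}o_i\le\xi F+\gamma^+ .$$

**Proof.** The total claim of class $c$ is $\sum_v\min\{e_v^c,\sum_{i\text{ of class }c}a_{iv}\}$, whatever the order. Adding an impression increases both the total claim and the total overflow of its class by amounts in $[0,1]$. On $\hat I$, class $c$ claims at least $(1-\xi)F^c$. By Lemma 10(c), $\hat I$ has exactly $F^{\mathrm{exposed}}$ exposed impressions, so their total overflow is at most $\xi F$. Now pass from $\hat I$ to $I$ one impression at a time. ∎

### C.2 The Algorithm

Flow is routed continuously. Let $x_v$ be the fraction of $C_v$ in use. The plan weights $w_P$ decrease over time. A node is *booked* while it lies on a plan path of positive weight, and *open* otherwise.

All flow is called *regular*, except that sent by exposed impressions in Step 2 below. Let $\Phi$ be the regular flow routed so far, and put
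$$\beta=\min\{1,\ B\theta^2\Phi/F\},\qquad\delta=s^2(1-\beta).$$
If $F=0$, then $S$, $T$ and the plan are empty, and we put $\beta=1$.

Each node has a *reserve* $\delta_v$. For a light node, $\delta_v=s$. For a heavy node, $\delta_v$ equals $\delta$ while the node is booked, and is frozen when it opens. Thus $\delta\le\delta_v\le s$ at all times. The *price* of $v$ is
$$\ell_v=\begin{cases}\sigma\min\{1,x_v/\theta\}&\text{if }x_v\le1-\delta_v,\\ e^{-L(1-x_v)/\delta_v}&\text{if }x_v>1-\delta_v.\end{cases}$$
The two formulas agree at $x_v=1-\delta_v$. The *length* of $v$ is
$$y_v=\ell_v+\beta\cdot\mathbf 1[v\in T]+\mathbf 1[v\in S\text{ and }v\text{ is open}].$$
A path to $t$ is *cheap* if its total length is less than $1$.

To *ride* a plan path $P$ from a node $v\in P$, we send flow along $P$ from $v$ to $t$ and decrease $w_P$ by $1/(1-\delta)$ per unit sent. This requires $w_P>0$.

> **Algorithm 1.** When impression $i$ arrives, compute its claims $p_{iv}$ and its overflow $o_i$.
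>
> **Step 1.** For each $v\in N_i$, ride plan paths that start at $v$, until $p_{iv}$ units of plan weight have been consumed or no such path has weight left.
>
> **Step 2.** While this step has sent less than $\mu o_i$ and there is a cheap path $Q$ from $N_i$ to $t$, send flow along $Q$ up to its first booked node, and ride a plan path from there. If $Q$ has no booked node, use all of $Q$.

We keep the chosen paths until the required amount is reached, the plan path is exhausted, or $Q$ stops being cheap. The nodes of $Q$ before its first booked node, or all of them if there is none, form its *open prefix*.

**Lemma 13.** A node satisfies $x_v\le1-\delta_v$ while it is booked and at the moment it opens. Lengths never decrease. The algorithm terminates and its flow is feasible.

**Proof.** Flow crosses a booked node $v$ only by riding a plan path through $v$. These paths have initial weight $f_v$, and $\delta$ never increases. So $C_vx_v\le(1-\delta)f_v$ for the current $\delta$. This gives $x_v\le1-\delta$ for heavy nodes and $x_v\le\theta=1-s$ for light nodes.

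The price of a booked node is thus given by the first formula, which does not involve $\delta_v$. The reserve of an open node is constant. Hence prices are continuous and nondecreasing, and lengths are nondecreasing. Each path stops being cheap at most once, and each plan path is exhausted at most once, so the algorithm terminates.

Impression $i$ sends at most $(1-o_i)+\mu o_i\le1$. An open node $v$ receives flow only as part of a cheap path. If $\delta_v>0$, then $x_v=1$ gives $\ell_v=1$, so $v$ is never overfilled. If $\delta_v=0$, then $v$ is heavy and $\beta=1$. By Lemma 10(b), no path through $v$ is then cheap. ∎

Let $\mathrm{ALG}$ be the total flow and $\Gamma$ the total plan weight consumed. We claim that
$$\sum_{i,v}p_{iv}\ \le\ \Gamma\ \le\ \mathrm{ALG}/\theta.\tag{4}$$
The upper bound holds because $1-\delta\ge\theta$. For the lower bound, consider the plan paths starting at a node $v$. Either Step 1 always consumes its full amount $p_{iv}$ from them, or they are exhausted. In the second case, the weight consumed is $\sum_ce_v^c\ge\sum_ip_{iv}$.

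### C.3 Worst-Case Robustness

**Lemma 14.** The potential $\Pi=\sum_vC_v\ell_v+\beta\,C(T)$ starts at zero and grows by at most $B+\sigma d/\theta$ per unit of flow.

**Proof.** Flow visits at most $d$ nodes. Those priced by the first formula contribute at most $\sigma/\theta$ each. By Lemma 13, any other visited node lies in the open prefix of a cheap path $Q$. Such a node contributes $(L/\delta_v)\ell_v$. We show that these contributions and the growth of $\beta\,C(T)$ total at most $B$.

*Case 1: there is no heavy node in the open prefix.* This case includes Step 1, which uses no open node. Light nodes have $L/\delta_v=sB$, and the prices on $Q$ sum to less than $1$. So they contribute at most $sB$. The term $\beta\,C(T)$ grows at rate at most $(B\theta^2/F)(F/\theta)=\theta B$. The total is at most $(s+\theta)B=B$.

*Case 2: the open prefix contains a heavy node.* The impression must be exposed. Otherwise the prefix would contain an open node of $S$, and $Q$ would not be cheap. So the flow is not regular, and $\beta$ does not change. By Lemma 10(b), $Q$ meets $T$, so its prices sum to less than $1-\beta$. Every node has $L/\delta_v\le L/\delta=B/(1-\beta)$. The total is again at most $B$. ∎

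**Lemma 15.** $\mathrm{ALG}\ge\rho_0\,\mathrm{OPT}(I)$.

**Proof.** Let $u_i=1$ if impression $i$ sent the full amount $\mu o_i$ in Step 2, and $u_i=0$ otherwise. If $u_i=0$, then no path from $N_i$ to $t$ was cheap when Step 2 ended. Lengths never decrease, so the final lengths satisfy $u_i+\sum_{v\in Q}y_v\ge1$ for every $i$ and every path $Q$ from $N_i$ to $t$. By weak duality,
$$\mathrm{OPT}(I)\le\sum_iu_i+\Pi+\sum_{v\in S\text{ open}}C_v .$$

By (4),
$$\sum_iu_i\le\sum_i(1-o_i)+\sum_{i:u_i=1}o_i\le\frac{\mathrm{ALG}}\theta+\frac{\mathrm{ALG}}\mu .$$
An open node $v\in S$ has had all of its plan weight $f_v\ge\theta C_v$ consumed. Each plan path has at most one node in $S$. So the open nodes of $S$ have total capacity at most $\Gamma/\theta\le\mathrm{ALG}/\theta^2$. Adding these bounds to that of Lemma 14, and using $1/\theta\le1/\theta^2$, proves the claim. ∎

### C.4 Instance Robustness

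**Lemma 16.** $\mathrm{ALG}\ge(1-\epsilon)F-\gamma^--(\mu/\theta)\gamma^+$.

**Proof.** A unit of riding flow consumes one unit of plan weight, plus an excess of $\delta/(1-\delta)\le s^2(1-\beta)/\theta$. The excess due to regular flow is at most
$$\frac{s^2}\theta\int_0^\infty(1-\beta)\,d\Phi=\frac{s^2}\theta\cdot\frac F{2B\theta^2}=\frac{L\,F}{2B^2\theta^3}.$$
By Lemma 12, the remaining flow totals at most $\mu(\xi F+\gamma^+)$. Its excess is at most $1/\theta$ times that amount. Using (4) and Lemma 12 again,
$$(1-\xi)F-\gamma^-\ \le\ \Gamma\ \le\ \mathrm{ALG}+\frac{L\,F}{2B^2\theta^3}+\frac\mu\theta\,(\xi F+\gamma^+).$$
Rearranging gives the claim. ∎

**Proof of Theorem 5.** The second bound is Lemma 15. The first is trivial if $\epsilon>1$. Otherwise it follows from Lemma 16 and $\mathrm{OPT}(I)\le F+\gamma^+$. ∎

**Proof of Corollary 6.** For (a), let $\Lambda=\ln(\rho d)$ and $\kappa=\Lambda^{-1/2}+\rho^{1/4}=o(1)$. Choose
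$$\sigma=\frac1{\rho d\Lambda},\qquad\mu=\sqrt\rho,\qquad\xi=\rho^2,\qquad s^2=\frac{\rho L}{1-\kappa}.$$
Then $L=(1+o(1))\Lambda$, $B=(1-\kappa)/\rho$ and $s^2\le(1+o(1))\rho\ln d$. In particular, $\theta$ is bounded away from zero. The last three terms of $1/\rho_0$ sum to $O(1/\Lambda+\sqrt\rho)/\rho$, which is at most $\kappa/\rho$ for large $d$. So $\rho_0\ge\rho$. Finally, $\mu/\theta=o(1)$ and $\epsilon=(1+o(1))\rho^2\Lambda/(2\theta^3)$, which is at most the stated value.

For (b), choose $\sigma=1/d$, so that $L=\ln d$. Take $\theta=L^{-1/4}$, $\mu=L^{-1/2}$ and $\xi=1/L$. Then $1/\rho_0=(1+o(1))L$, and both $\epsilon$ and $\mu/\theta$ are $O(L^{-1/4})$. ∎

## D Instance Robustness for Online Load Balancing

**Proof of Theorem 7.** The job types are the dyadic intervals $U$ of the $2^k$ machines, and the prediction is $\hat J_U=|U|$. Choose a uniformly random machine $z$. Let $U_0\supset U_1\supset\dots\supset U_k=\{z\}$ be the dyadic intervals that contain it.

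First present a job of size $|U|/\eta$ of every type $U$. Then, for $j=0,\dots,k$, present a job of type $U_j$ and size $(\eta-1/\eta)|U_j|$. Every type has total size $|U|/\eta$ or $\eta|U|$, so the instance is within a factor $\eta$ of $\hat J$.

The first phase is independent of $z$ and has total size $(k+1)m/\eta$. It therefore puts expected load $(k+1)/\eta$ on $z$. When the second-phase job of type $U_j$ is assigned, $z$ is uniform on $U_j$ given the input so far. That job adds expected load $\eta-1/\eta$ to $z$. So the expected makespan is at least $(k+1)\eta$.

Offline, spread each first-phase job evenly over its machines. Spread the second-phase job of type $U_j$ evenly over $U_j\setminus U_{j+1}$, where $U_{k+1}=\emptyset$. These sets are disjoint, and each contains at least half of $U_j$. So the optimum is at most $(k+1)/\eta+2\eta$ for every $z$. Hence, for some $z$, the ratio is at least
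$$\frac{(k+1)\eta}{(k+1)/\eta+2\eta}=\Big(\frac1{\eta^2}+\frac2{k+1}\Big)^{-1}.\qquad∎$$
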